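# Dynamic Linear-Sized Sparsification via a Product of Two Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the dynamic vector sparsification theorem of Song, Xu and Zhang [SXZ]. Vectors $v_1,\dots,v_m\in\mathbb{R}^d$ undergo insertions and deletions, and a query asks for a reweighting of $O(d/\varepsilon^2)$ of them that preserves $\sum_i v_iv_i^\top$ within a factor $1\pm\varepsilon$. We obtain preprocessing time $O(md^2)$, update time $O(d^2\log m)$ and query time $O(\varepsilon^{-2}d(d^\omega+d^2\log m))$. The algorithm is deterministic, so it is correct against an adaptive adversary.

Earlier proofs combine a search data structure with the barrier lemmas of Batson, Spielman and Srivastava [BSS12]. We keep a known search tree and dispense with those lemmas. Every step of our algorithm multiplies a product of two determinants by $1+\Omega(\varepsilon^2)$. By the AM–GM inequality, this product cannot grow by a factor of $4^d$ before a sparsifier has been found.

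## 1 Introduction

Every sum of rank-1 positive semi-definite matrices in dimension $d$ can be approximated within $1\pm\varepsilon$ by reweighting $O(d/\varepsilon^2)$ of its terms [BSS12]. The main theorem of Song, Xu and Zhang [SXZ, Theorems 2.5, 7.9, 7.11 and Section 7.4] makes this dynamic. After preprocessing, updating a vector and producing a new sparsifier both take time sublinear in the number $m$ of vectors.

Their proof has two layers. The first is the iterative process of [BSS12], whose analysis they import as three lemmas about traces of resolvents. The second finds the next vector quickly, using locality-sensitive hashing, tensor sketches and net arguments. The same authors later replaced the second layer by a tree of partial sums [SXZ22]. That tree together with the three lemmas is the simplest earlier proof we know, and nearly all of its difficulty lies in the lemmas.

In this work we simplify that remaining layer. We use a different iterative process, whose analysis rests on three inequalities for numbers $\mu_j\ge0$:
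$$\prod_j(1+\mu_j)\ge1+\sum_j\mu_j,\qquad \prod_j(1-\mu_j)\ge1-\sum_j\mu_j\ \ (\text{all }\mu_j\le 1),\qquad \mu_j\le\Big(\frac{1+\mu_j}{2}\Big)^2 .$$
We assume no result about sparsification or inner product search. The only result we quote is the running time of matrix inversion.

### 1.1 Related Work

**Barrier Methods.** Growing a matrix between two moving barriers, and finding the next vector by averaging, are ideas of [BSS12]. Allen-Zhu, Liao and Orecchia [AZLO15] recast the method as regret minimization. Lee and Sun [LS15] gave a randomized version whose barriers move at slightly different speeds, with steps inversely proportional to resolvent traces. Our step sizes and stopping rule follow theirs. Barriers of the same shape as ours also appear in [CMP16, Vau26]. All these analyses control inverses, or traces of inverse powers, of the slack matrices.

**Determinants as Potentials.** De Carli Silva, Harvey and Sato [CHS11] extended [BSS12] to summands of any rank. They also studied a greedy rule with an exponential potential, which loses a factor $\log d$, and left open whether the potential $-\log(u-x)$ can be made to work.

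The closest use of our potential that we know is by Friedland [Fri26]. His variational approach to sparsification uses the barrier $-\log\det(\delta I-Z)-\log\det(\delta I+Z)$, which up to notation is minus the logarithm of our potential, and it estimates the Hessian of this barrier. Reis and Rothvoss [RR26] use the determinant of a slack matrix, together with hypercontractivity and partial coloring, to reprove the existence of linear-sized sparsifiers. Other proofs by partial coloring are in [RR20, LWZ25, Vau26]. Counting rank-1 steps by the growth of a determinant is classical in ellipsoidal rounding [Kha96].

**Search Trees.** Trees that store sums of outer products were used to speed up sparsification in [SXZ22] and by Gao, Song, Sun, Weinstein and Zhang [GSS+22]. Section 4 is their idea in a heap layout. Our contribution is the process and analysis of Section 5.

## 2 Our Results

**Theorem 2.1** (Informal version of Theorem 5.4). *A deterministic data structure maintains $m$ vectors in $\mathbb{R}^d$ under insertions and deletions, and returns on request a $(1\pm\varepsilon)$-sparsifier with $O(d/\varepsilon^2)$ terms. Its worst-case running times are those in the last column below.*

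| Operation | [SXZ], with $\rho\approx0.05$ | This paper |
|---|---|---|
| Preprocessing | $\widetilde O(m^{1+\rho}d^2+\mathrm{nnz}(V)d^2)$ | $O(md^2)$ |
| Insert or delete $v$ | $\widetilde O((m^\rho+\mathrm{nnz}(v))d^2)$ | $O(d^2\log m)$ |
| Query | $\widetilde O(\varepsilon^{-2}d(m^\rho+d^\omega))$ | $O(\varepsilon^{-2}d(d^\omega+d^2\log m))$ |

Since $d^2\log m=\widetilde O(d^\omega)$, the bounds of [SXZ] hold even with $\rho=0$. This covers both trade-offs in their Theorem 7.11. We also drop the assumption $\sum_iv_iv_i^\top=I$, which a single update may destroy.

**A Potential That Must Grow.** Let $G=\sum_iv_iv_i^\top$. We keep a weighted sum $A$ strictly between two barriers centered at $tG$, and the gap between them doubles as $t$ goes from $0$ to $1$. The potential is $\det X\cdot\det Y$, where $X$ and $Y$ are the upper and lower slacks.

Adding a vector shrinks $X$ and enlarges $Y$, while increasing $t$ does the opposite. Because the upper barrier moves faster than the lower one, one of the two moves always increases the potential by a factor $1+\Omega(\varepsilon^2)$. On the other hand, the potential is bounded in terms of the gap $X+Y$. The gap therefore doubles within $O(d/\varepsilon^2)$ moves, and then $A/t$ is a sparsifier.

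**Roadmap.** Section 3 fixes notation and proves the determinant inequalities. Section 4 describes the search tree. Section 5 analyzes the iterative process and proves the main theorem.

## 3 Preliminaries

### 3.1 Notations

We write $[m]=\{1,\dots,m\}$, and $\mathrm{nnz}$ counts non-zero entries. For symmetric matrices, $\langle P,Q\rangle:=\mathrm{tr}[PQ]$. We write $P\succeq Q$ (resp. $P\succ Q$) if $P-Q$ is positive semi-definite (resp. positive definite). In running times, $\log m$ stands for $\log(m+2)$, and $\widetilde O$ hides polylogarithmic factors.

As in [SXZ], an exact arithmetic operation has unit cost. Let $\omega$ be an exponent for which $d\times d$ matrices can be multiplied in time $O(d^\omega)$. A positive definite $d\times d$ matrix can then be inverted in time $O(d^\omega)$ [Str69, BH74].

### 3.2 Useful Facts

For $Z\succ0$ and $H\succeq0$, we call $\langle Z^{-1},H\rangle$ the *size of $H$ relative to $Z$*. It is positive unless $H=0$.

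**Fact 3.1.** *Let $Z\succ0$, $H\succeq0$ and $x=\langle Z^{-1},H\rangle$.*

- *Part 1. $\det(Z+H)\ge(1+x)\det Z$.*
- *Part 2. If $x<1$, then $Z-H\succ0$ and $\det(Z-H)\ge(1-x)\det Z$.*
- *Part 3. $\det Z\cdot\det H\le\big(\det\frac{Z+H}{2}\big)^2$.*

*Proof.* Let $\mu_1,\dots,\mu_d\ge0$ be the eigenvalues of $Z^{-1/2}HZ^{-1/2}$. Then
$$\sum_j\mu_j=x,\qquad \det(Z\pm H)=\det Z\cdot\prod_j(1\pm\mu_j),\qquad \det H=\det Z\cdot\prod_j\mu_j .$$
Part 1 follows by expanding the product. In Part 2, every $\mu_j$ is less than $1$, so $Z-H\succ0$. The bound follows by repeated use of $(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$. Part 3 is the product of the inequalities $\mu_j\le(\frac{1+\mu_j}{2})^2$. □

## 4 Positive Inner Product Search: Deterministic and Dynamic

From now on, $B_i:=v_iv_i^\top$ and $G:=\sum_{i=1}^mB_i$. The only search we need is to find a positive term in a positive sum.

**Lemma 4.1** (Search tree, after [SXZ22, GSS+22]). *There is a deterministic data structure with preprocessing time $O(md^2)$ that stores $G$ and supports each of the following in time $O(d^2\log m)$:*

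- *Insert$(v)$ and Delete$(j)$: add the vector $v$, or remove $v_j$.*
- *Search$(M)$: given a symmetric $M$ with $\langle M,G\rangle>0$, return $i\in[m]$ with $\langle M,B_i\rangle>0$.*

*Proof.* View $[m]$ as a binary tree of depth $O(\log m)$ in which $j$ has children $2j$ and $2j+1$. Node $j$ stores $v_j$ and its subtree sum
$$G_j=B_j+G_{2j}+G_{2j+1},\qquad\text{where }G_j:=0\text{ for }j>m. \tag{1}$$
Thus $G_1=G$. Preprocessing evaluates Eq. (1) for $j=m,\dots,1$.

**Procedures Insert and Delete.** To insert, append a node $m+1$. To delete $v_j$, overwrite it by $v_m$, which takes over the index $j$, and then remove the last node. After each of these changes, re-evaluate Eq. (1) along the path from the affected node to the root.

**Procedure Search.** Start at $j=1$ and maintain $\langle M,G_j\rangle>0$. If $\langle M,B_j\rangle>0$, return $j$. Otherwise Eq. (1) shows that $j$ has a child $k$ with $\langle M,G_k\rangle>0$, and we move to $k$.

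Each procedure visits $O(\log m)$ nodes and spends $O(d^2)$ time at each. □

## 5 Sparsifying a Sum of Rank-1 Matrices via Determinants

- Section 5.1 defines the problem and the potential.
- Section 5.2 states the algorithm.
- Section 5.3 proves that it finds a sparsifier of linear size.
- Section 5.4 deduces the dynamic theorem.
- Section 5.5 compares the proof with earlier ones and gives two extensions.

### 5.1 Problem Setup

**Definition 5.1.** Let $\varepsilon\in(0,1]$. A vector $s\in\mathbb{R}^m_{\ge0}$ is an *$\varepsilon$-sparsifier* if
$$(1-\varepsilon)G\preceq\sum_{i=1}^ms_iB_i\preceq(1+\varepsilon)G .$$
Its *size* is the number of its non-zero entries.

Set $\eta:=\varepsilon/2$ and $h:=\eta/2$. For a symmetric matrix $A$ and a number $t\ge0$, define the two slacks and the potential by
$$X:=\eta(1+t)G-(A-tG),\qquad Y:=\eta(1+t)G+(A-tG),\qquad \Phi:=\det X\cdot\det Y. \tag{2}$$
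In Sections 5.2 and 5.3 we assume $G\succ0$.

### 5.2 Algorithm

**Algorithm 1** Sparsification by determinant growth

> **procedure** Sparsify$(\varepsilon)$
>
> 1. $y\leftarrow0$, $A\leftarrow0$, $t\leftarrow0$  ▷ $A=\sum_iy_iB_i$ throughout
> 2. **while** $t<1$ **do**
>    - Form $X$ and $Y$ by Eq. (2), and set $M\leftarrow(1-\eta)Y^{-1}-X^{-1}$
>    - **if** $\langle M,G\rangle>0$ **then**  ▷ Vector step
>      - Find $i$ with $\langle M,B_i\rangle>0$  ▷ It exists since $G=\sum_iB_i$
>      - $w\leftarrow h/\langle X^{-1},B_i\rangle$
>      - $y_i\leftarrow y_i+w$, $A\leftarrow A+wB_i$
>    - **else**  ▷ Barrier step
>      - $w\leftarrow h/\langle X^{-1},G\rangle$
>      - $t\leftarrow t+w$
> 3. **return** $s=y/t$

### 5.3 Determinant Growth Lemma

**Lemma 5.2** (Growth lemma). *If $X,Y\succ0$ at the start of an iteration, then $X,Y\succ0$ at its end, and $\Phi$ is multiplied by at least $1+\varepsilon^2/32$.*

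*Proof.* We claim that in both kinds of step, one slack loses a positive semi-definite matrix of relative size at most $h$, and the other gains one of relative size at least $(1+\eta)h$.

**Vector step.** Here $(1-\eta)\langle Y^{-1},B_i\rangle>\langle X^{-1},B_i\rangle$. In particular $B_i\neq0$, so $w$ is well defined and positive. The slack $X$ loses $wB_i$, of relative size $h$. The slack $Y$ gains $wB_i$, of relative size
$$w\langle Y^{-1},B_i\rangle>\frac{h}{1-\eta}\ge(1+\eta)h .$$

**Barrier step.** Here $(1-\eta)\langle Y^{-1},G\rangle\le\langle X^{-1},G\rangle$. The slack $X$ gains $(1+\eta)wG$, of relative size $(1+\eta)h$. The slack $Y$ loses $(1-\eta)wG$, of relative size
$$(1-\eta)w\langle Y^{-1},G\rangle\le w\langle X^{-1},G\rangle=h .$$

This proves the claim. Since $h<1$, Parts 1 and 2 of Fact 3.1 show that both slacks stay positive definite, and that $\Phi$ is multiplied by at least
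$$(1-h)\big(1+(1+\eta)h\big)=1+\frac{\eta^2(1-\eta)}{4}\ge1+\frac{\varepsilon^2}{32},$$
where the first step uses $h=\eta/2$ and the second uses $\eta=\varepsilon/2\le1/2$. □

**Theorem 5.3** (Correctness). *Algorithm 1 stops after at most $47d/\varepsilon^2$ iterations and returns an $\varepsilon$-sparsifier of size at most $47d/\varepsilon^2$.*

*Proof.* Initially $X=Y=\eta G\succ0$, and the potential is $\Phi_0=\det(\eta G)^2$. By Lemma 5.2, $X,Y\succ0$ throughout. If $t<1$ still holds after $k$ iterations, then
$$\Big(1+\frac{\varepsilon^2}{32}\Big)^k\Phi_0\ \le\ \Phi\ \le\ \Big(\det\frac{X+Y}{2}\Big)^2=(1+t)^{2d}\,\Phi_0\ <\ 4^d\,\Phi_0,$$
where the first step is Lemma 5.2, the second is Part 3 of Fact 3.1, and the third uses $X+Y=2\eta(1+t)G$.

Since $\ln(1+\varepsilon^2/32)\ge\varepsilon^2/33$ and $33\ln4<46$, we get $k<46d/\varepsilon^2$. Hence there are at most $47d/\varepsilon^2$ iterations. Each one increases at most one entry of $y$, which gives the size bound.

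At the end $t\ge1$, so $\eta(1+t)\le2\eta t=\varepsilon t$. Therefore $X,Y\succ0$ implies
$$-\varepsilon tG\prec A-tG\prec\varepsilon tG .$$
Dividing by $t$ shows that $y/t$ is an $\varepsilon$-sparsifier. □

### 5.4 Main Result

**Theorem 5.4** (Formal version of Theorem 2.1). *There is a deterministic data structure for arbitrary vectors $v_1,\dots,v_m\in\mathbb{R}^d$ with the following worst-case guarantees, where $m$ is the current number of vectors.*

- *Init takes time $O(md^2)$.*
- *Insert and Delete take time $O(d^2\log m)$.*
- *Query$(\varepsilon)$, for any $\varepsilon\in(0,1]$, lists the non-zero entries of an $\varepsilon$-sparsifier of the current vectors. The sparsifier has size at most $47d/\varepsilon^2$, and the query takes time $O(\varepsilon^{-2}d(d^\omega+d^2\log m))$.*

*These guarantees hold against an adaptive adversary. In particular, if $\sum_iv_iv_i^\top=I$, then the output satisfies $(1-\varepsilon)I\preceq\sum_is_iv_iv_i^\top\preceq(1+\varepsilon)I$.*

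*Proof.* Preprocessing and updates are those of Lemma 4.1.

**Query when $G\succ0$.** Run Algorithm 1, finding $i$ by Search$(M)$. Keep only the non-zero entries of $y$, in a balanced search tree. An iteration consists of two inversions, at most one call to Search, and $O(d^2+\log m)$ further work. It therefore takes time $O(d^\omega+d^2\log m)$. Theorem 5.3 gives correctness and the number of iterations.

**Query when $G$ is singular.** If $G=0$, return $s=0$. Otherwise, use Gaussian elimination to find a set $J\subseteq[d]$ indexing a basis of the rows of $G$. This takes time $O(d^3)$, which is within the query bound.

Let $V$ be the matrix with columns $v_i$, and let $V_J$ consist of its rows in $J$. Since $G=VV^\top$, we have $x^\top G=0$ if and only if $x^\top V=0$. So $V_J$ has full row rank, and $V=CV_J$ for some matrix $C$. The outer products of the restricted vectors $(v_i)_J$ thus sum to $G_{J,J}=V_JV_J^\top\succ0$.

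Apply the previous case to these vectors, padding $M$ with zeros before each call to Search. Multiplying the resulting inequalities by $C$ on the left and $C^\top$ on the right shows that the same weights sparsify the original vectors.

**Adaptivity.** No randomness is used. The guarantees hold for every sequence of operations, however it is chosen. □

### 5.5 Comparisons and Extensions

**Comparison with Earlier Proofs.** The proofs in [SXZ] and [SXZ22] rely on Lemmas 3.3–3.5 of [BSS12]. These keep two resolvent traces bounded while the matrix and both barriers move at once. Their proofs use a Sherman–Morrison computation for each barrier, thresholds involving squared resolvents and differences of potentials, and a separate Cauchy–Schwarz estimate for the lower barrier.

Fact 3.1 and Lemma 5.2 replace all of this. We never bound a resolvent trace, since the only invariant is $X,Y\succ0$. We also never show that an individual step moves the barriers far, since AM–GM forces them to move in aggregate. The existence of a good vector needs no estimate, because we look for one only when $\langle M,G\rangle>0$. Unlike the determinant-based arguments of [Fri26, RR26], the proof uses neither derivatives nor probability.

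The price is the constant: [BSS12] obtains size about $4d/\varepsilon^2$, and we have not optimized our $47$. The theorem of [SXZ] asks for size $O(d/\varepsilon^2)$ with no specified constant (their Definition 7.1), so it is recovered in full. We do not treat their general-purpose search and sketching results, or their two other applications.

**Faster Preprocessing.** The blocking idea of [SXZ22, GSS+22] applies here too. Let each node of the tree hold a block $W$ of $d$ vectors (possibly fewer in the last node), with $WW^\top$ in place of $B_j$. Preprocessing then takes time $O(\lceil m/d\rceil d^\omega)$. A search ends at a block with $\mathrm{tr}[W^\top MW]>0$, and a positive diagonal entry of $W^\top MW$ is found in time $O(d^\omega)$. An update changes at most two blocks, each by $O(1)$ rank-1 terms. The update and query bounds are unchanged.

**Sums of PSD Matrices.** Lemmas 4.1 and 5.2 and Theorem 5.3 use only $B_i\succeq0$. The reduction for singular $G$ also carries over: writing each $B_i$ as a sum of outer products shows that $B_i=C(B_i)_{J,J}C^\top$. So Theorem 5.4 holds, with the same bounds, for positive semi-definite summands of any rank. The static statement is due to [CHS11], and [SXZ, Section 7.4] proposed such an extension of their framework as future work.
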